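# Complex is Better: Global Guarantees for Learning Derivative Orders from Gaussian Power-Law Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Derivative-augmented neural operators train the orders of their fractional derivative features by gradient descent. The loss is nonconvex in these orders, and we ask whether training can be trusted to find good ones. We study inputs whose high-frequency part is Gaussian with a power-law spectrum, and backbones that act pointwise on the features. With real orders the answer is no: for every number $k\ge2$ of orders, some Helmholtz operator creates a spurious local minimum. With complex-conjugate orders allowed, every nonlinear differential operator that the features can represent has a landscape whose critical points are all global minima. Our main theorem needs no structure in the target. For polynomial backbones and every square-integrable operator, each stationary point on an explicit convex set is within a constant factor of the best $k$ orders in a prescribed range. Projected gradient descent on orders and weights attains this guarantee from every initialization, up to sampling error, under moment assumptions. Identifiable distinct orders are recovered at rate $n^{-1/2}$. The factor depends only on $k$, the degree and the range, and we do not claim that it is polynomial in them. The results also hold for linear state-space layers with nonlinear readouts and white Gaussian input.

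## 1 Introduction

Neural operators approximate solution maps of partial differential equations from data [2]. Mehouachi and Jabari [1] improved a wide range of them with the $\partial$-NO construction, which gives the backbone the features

$$\big(x,\;u,\;D^{\beta_1}u,\;\dots,\;D^{\beta_k}u\big)$$

and trains the orders $\beta_j$ together with the weights. Their theory locates the best single order in a bias-variance model. Their method, and their reading of the learned orders as information about the physics, both depend on a further premise: that training finds good orders.

**We study that premise.** When several orders and a nonlinear backbone are trained together, where does gradient descent end up?

We use the power-law spectrum of [1], with Gaussian statistics and no upper frequency cutoff. The backbone acts pointwise on the features, with coefficients that may depend on the low-frequency part of the input. There are three findings.

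First, orders should be allowed to form complex-conjugate pairs. For every representable nonlinear operator, the loss with an optimally fitted backbone then decreases along straight lines to the true orders, in suitable global coordinates (§3). The coordinates do not depend on the nonlinearity.

Second, this fails for real orders, which can collide and stop (§4).

Third, the target need not be representable. For backbones of bounded polynomial degree, and for **every** square-integrable operator,

$$\boxed{\ \text{excess risk at any stationary point}\ \le\ C_0\cdot\text{excess risk of the best }k\text{ orders}\ }$$

where the best orders are taken from a prescribed compact range and training is confined to an explicit larger convex set (§5). The constant $C_0$ does not depend on the operator or on the spatial dimension. In §6 we turn this into a finite-sample theorem for projected gradient descent from any initialization.

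Three lines of earlier work are close.

*Learning fractional orders.* Orders have been fitted by continuous optimization in physics-informed networks and Gaussian processes [3, 4]. Thanasutives and Kawahara [5] analyze their local identifiability. We know of no earlier global guarantee for several orders under an unknown nonlinearity.

*Learning linear systems.* In log-frequency, orders behave like poles. For linear, representable targets and white input, the absence of spurious critical points is essentially due to Söderström and Stoica [6] and Baratchart and Olivi [7]. We claim no novelty for that case. Hardt, Ma and Recht [8] prove that projected stochastic gradient descent learns a linear system at its true order if its denominator satisfies $\operatorname{Re}p>|\operatorname{Im}p|$ on the unit circle, and they otherwise add states. Our theorem covers every stable denominator, polynomial readouts and misspecified targets. Their bounds are polynomial in $k$ and allow non-Gaussian inputs, which ours do not. Umenberger et al. [9] combine hidden convexity with a regularizer against degeneracy for linear filtering, and our constraint plays a similar role. Angino et al. [10] express necessary optimality conditions through values of Blaschke products.

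*Learning under a nonlinearity.* Cai and Bai [11] prove unimodality for a finite impulse response followed by a scalar polynomial. Bietti, Bruna and Pillaud-Vivien [12] analyze gradient flow for Gaussian multi-index models, and we borrow their Hermite description of the loss. In both works the filters move freely in a finite-dimensional space. Here they are confined to a curved $k$-parameter family in an infinite-dimensional one, and such confinement can create traps (§4).

Our tools come from Sarason's treatment of interpolation [13], global parametrizations of interpolants [14], and lattice filters [15, 16].

## 2 Background

### 2.1 Inputs and Derivative Features

We scale space so that the backbone's own frequency cutoff is $1$.

**Assumption 2.1 (Power-Law Tail).** The input on $\mathbb R^d$ is $u=u_{\rm lo}+u_{\rm hi}$. The field $u_{\rm lo}$ has Fourier support in the unit ball and an arbitrary law. For some $s>0$, the field $u_{\rm hi}$ is centered Gaussian with
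$$\mathbb E\,u_{\rm hi}(x)u_{\rm hi}(x')=\int_{|\xi|\ge1}e^{i\xi\cdot(x-x')}|\xi|^{-2s-d}\,d\xi .$$
It is independent of the *context* $\omega=(x,u_{\rm lo})$, where $x$ is the query point.

The label $Y$ is any real random variable with finite second moment. The main example is a solution operator $\mathcal G[u](x)$ plus noise.

Fix orthonormal *angular channels* $\chi_1,\dots,\chi_q\in L^2(S^{d-1})$ with $\chi_\ell(-\vartheta)=\overline{\chi_\ell(\vartheta)}$. For a real profile $\phi\in L^2(0,\infty)$, let $X_\ell(\phi)$ be the value at $x$ of $u_{\rm hi}$ filtered by
$$\chi_\ell(\xi/|\xi|)\,|\xi|^s\,\phi(\log|\xi|).$$
These variables are jointly Gaussian and independent of $\omega$. Polar coordinates give
$$\mathbb E\,X_\ell(\phi)X_{\ell'}(\phi')=\delta_{\ell\ell'}\langle\phi,\phi'\rangle. \tag{1}$$

The profile $\phi(y)=e^{-(s-\beta)y}$ gives the derivative $\chi_\ell|D|^\beta u_{\rm hi}(x)$, where $|D|=(-\Delta)^{1/2}$. In one dimension, the two channels proportional to $1$ and $i\operatorname{sgn}\xi$ span the Weyl derivative used in [1].

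### 2.2 Complex Orders

Let $H^2$ be the Hardy space of power series with real, square-summable coefficients. We identify $L^2(0,\infty)$ with $H^2$ by sending the Laguerre function $L_i(y)e^{-y/2}$ to $z^i$. The profile of order $\beta$ becomes a multiple of
$$\frac1{1-az},\qquad a=\frac{2(s-\beta)-1}{2(s-\beta)+1}. \tag{2}$$
The condition $\operatorname{Re}\beta<s$ becomes $|a|<1$.

**Definition 2.2 (System of Orders).** A system of $k$ orders is a multiset $\{\beta_1,\dots,\beta_k\}\subset\{\operatorname{Re}\beta<s\}$ closed under conjugation. Its polynomial and its profile space are
$$p(z)=\prod_{j=1}^k(1-a_jz),\qquad U_p=\{g/p:\ g\in\mathbb R[z],\ \deg g<k\}.$$

For distinct real orders, $U_p$ is spanned by their profiles. A pair $\beta\pm i\gamma$ contributes the real filters $|\xi|^\beta\cos(\gamma\log|\xi|)$ and $|\xi|^\beta\sin(\gamma\log|\xi|)$. Repeated orders contribute powers of $\log|\xi|$.

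We train the $k$ real *reflection coefficients* $\alpha\in(-1,1)^k$, defined by
$$p_0=1,\qquad p_j(z)=p_{j-1}(z)-\alpha_jz^jp_{j-1}(1/z),\qquad p=p_k. \tag{3}$$
The map $\alpha\mapsto p$ is a diffeomorphism onto the real polynomials of degree at most $k$ with $p(0)=1$ and no zeros in the closed unit disc [15, 16]. These are exactly the polynomials of Definition 2.2.

Gram–Schmidt applied to $1/p,\dots,z^{k-1}/p$ gives an orthonormal basis of $U_p$ that is smooth in $\alpha$. Applying every $X_\ell$ to this basis gives the feature vector $X_\alpha\in\mathbb R^{kq}$, which is standard Gaussian by (1).

### 2.3 Backbones and Risk

Fix a closed subspace $\mathcal C\subset L^2(\omega)$ containing the constants, and a degree $N\in\{1,2,\dots,\infty\}$. The backbone class $\mathcal F_\alpha$ is the closed span of the products $\psi(\omega)Q(X_\alpha)$, with $\psi\in\mathcal C$ and $Q$ a polynomial of degree at most $N$. If $\mathcal C=L^2(\omega)$ and $N=\infty$, it contains every square-integrable function of the context and the features.

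Define $\mathcal F$ in the same way using all the variables $X_\ell(\phi)$. The *excess risk of the orders* is
$$\mathcal E(\alpha)=\min_{F\in\mathcal F_\alpha}\mathbb E(Y-F)^2-\min_{F\in\mathcal F}\mathbb E(Y-F)^2 .$$
We write $f$ for the projection of $Y$ onto $\mathcal F$, and $f_r$ for its component of Hermite degree $r$.

**Definition 2.3.** The label is *realizable* at $\alpha_\star$ if $\mathcal E(\alpha_\star)=0$. It is *identifiable* if $\mathcal E$ has exactly one zero. When $\alpha_\star$ has distinct real orders, one of them *appears* if $f$ is not a function of $\omega$ and the features of the other $k-1$.

**Example 2.4 (Differential Operators).** Let $Y=F\big(x,(\partial^\gamma u(x))_{|\gamma|\le m}\big)$ be square-integrable, with $m<s$. Use as channels the real spherical harmonics of each degree $j\le m$, multiplied by $i^j$. Then $Y$ is realizable at every system containing $0,1,\dots,m$, for all $F$, $\mathcal C$ and $N$. For Burgers' operator $u_{xx}-uu_x$ with $N\ge2$, each of the orders $0,1,2$ appears.

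## 3 Interpolation Coordinates: Why Nonlinearity Creates No Traps

Changing an order can improve one term of an equation and damage another. The next theorem shows that a joint move always exists which damages none.

**Theorem 3.1 (Global Landscape).** Under Assumption 2.1, let $Y$ be realizable at $\alpha_\star$. If $N=\infty$, assume $\sum_r r\|f_r\|^2<\infty$. There is a diffeomorphism $w$ from $(-1,1)^k$ onto the open unit ball of a $k$-dimensional normed space, depending only on $\alpha_\star$ and with $w(\alpha_\star)=0$, such that:

**(i)** $\langle w,\nabla_w\mathcal E\rangle>0$ wherever $\mathcal E>0$. In particular, every critical point of $\mathcal E$ is a global minimum.

**(ii)** If $Y$ is identifiable, then $\mathcal E\ge c\|w\|^2$ for some $c>0$. If $\alpha_\star$ has distinct real orders, then $Y$ is identifiable exactly when all of them appear.

The proof is in Appendix A. When the true orders $m_1,\dots,m_k$ are real and distinct, the coordinates are, up to a linear change,
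$$w_i=\prod_{j=1}^k\frac{\beta_j-m_i}{2s-\beta_j-m_i}.$$
Regress the true derivatives in one channel on the current features. The residuals have covariance $w_iw_j/(2s-m_i-m_j)$. Shrinking $w$ therefore shrinks the entire residual covariance by a scalar, which helps every nonlinear function of those derivatives at once.

## 4 The Obstruction: Why Real Orders Are Not Enough

Distinct real orders are local coordinates for $p$. So in the setting of Theorem 3.1, a descent over real orders has no spurious critical point at which the orders are distinct. At a collision, however, every descent direction may lead off the real line.

**Proposition 4.1 (A Trap for Real Orders).** Under Assumption 2.1, take $s=4$, $u_{\rm lo}=0$ and $\chi_1$ constant. For $k\ge2$ let
$$Y=\Delta u(x)+\tfrac53\big(\tfrac59\big)^k\,u(x).$$
This label is realizable with real orders. Nevertheless, for every $N$, the restriction of $\mathcal E$ to real orders has a nondegenerate local minimum of positive value at $\beta=(3,\dots,3)$.

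Gradient flow over real orders therefore fails from an open set of initializations. The proof is in Appendix B.

## 5 Arbitrary Operators: Why Stationary Points Are Competitive

Solution operators are rarely realizable, so we now drop that hypothesis. We must also keep the orders away from the edge of the parameter space, where features degenerate. A constraint does this, but it could create new stationary points on its own boundary. We choose
$$\Psi(\alpha)=-\sum_{j=1}^k\log(1-\alpha_j^2),\qquad K_R=\{\alpha:\Psi(\alpha)\le R\}.$$
The sets $K_R$ are convex and compact, and they exhaust $(-1,1)^k$. Fix a comparison range $R\ge0$ and a training range $R'$, and set
$$R'\ge4k(R+4k),\qquad \mathrm{OPT}=\min_{K_R}\mathcal E. \tag{4}$$

**Lemma 5.1 (Descent Field).** Under Assumption 2.1 and (4), let $N<\infty$. There are constants $\kappa,\tau_0\in(0,1]$ and $C_1$, depending only on $k,N,R'$, with the following property. For each $\alpha_\star\in K_R$ there is a vector field $Z$, independent of $Y$, such that for all $\alpha\in K_{R'}$:

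**(a)** $|Z(\alpha)|\le C_1\|w(\alpha)\|\le C_1$.

**(b)** $\alpha+\tau Z(\alpha)\in K_{R'}$ for $0\le\tau\le\tau_0$.

**(c)** For every $Y\in L^2$, $\ \langle\nabla\mathcal E(\alpha),Z(\alpha)\rangle\le-\kappa\,\mathcal E(\alpha)+C_1\mathcal E(\alpha_\star)$.

Appendix C gives the proof. Every bounded analytic function with positive real part generates a direction that shrinks the residual covariance. We pick one whose real part concentrates where the orders are about to degenerate, and it pushes them back inside.

Call $\alpha\in K_{R'}$ *stationary* if $\langle\nabla\mathcal E(\alpha),\alpha'-\alpha\rangle\ge0$ for all $\alpha'\in K_{R'}$.

**Theorem 5.2 (Main Theorem).** Under Assumption 2.1 and (4), let $N<\infty$. There is $C_0=C_0(k,N,R')$ such that, for every square-integrable label and every stationary $\alpha\in K_{R'}$,
$$\boxed{\ \mathcal E(\alpha)\le C_0\cdot\mathrm{OPT}.\ }$$
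For $N=\infty$, if the hypotheses of Theorem 3.1 hold with $\alpha_\star\in K_R$, every stationary point has $\mathcal E=0$.

*Proof.* Let $\alpha_\star$ attain OPT. Stationarity and (b) give $\langle\nabla\mathcal E,Z\rangle\ge0$, so (c) gives the bound with $C_0=C_1/\kappa$. The case $N=\infty$ is treated at the end of Appendix C. ∎

**Remark 5.3 (The Factor Must Depend on the Range).** Take $k=1$ and let $\phi_y$ be the unit-norm profile with $s-\beta=e^y/2$. Then $\langle\phi_y,\phi_{y'}\rangle=\operatorname{sech}\frac{y-y'}2$, and $y=0$ corresponds to $\alpha=0$. For $Y=X_1(\phi_0+\epsilon\phi_L)$,
$$\mathcal E=\mathbb EY^2-\big(\operatorname{sech}\tfrac y2+\epsilon\operatorname{sech}\tfrac{y-L}2\big)^2 .$$
Here $\mathrm{OPT}\le\epsilon^2$. For large $L$ there is a local minimum in $(L-1,L+1)$, and its value tends to $1$. So no constant works on the whole parameter space.

## 6 Training from Finite, Noisy Data

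Let $N<\infty$, and let $\mathcal C$ have a finite orthonormal basis whose members have finite moments of all orders. Let $H(\omega,X_\alpha)$ list the products of these basis functions with the normalized Hermite polynomials in $X_\alpha$ of degree at most $N$. The model is $b\cdot H(\omega,X_\alpha)$, with parameters
$$\theta=(\alpha,b)\in\Theta=K_{R'}\times\{|b|\le1\}.$$
Let $\widehat{\mathcal R}$ be its mean squared error on $n$ independent copies of $(x,u,Y)$. Orders and weights are updated simultaneously:
$$\theta_{t+1}=\operatorname{Proj}_\Theta\big(\theta_t-\eta\nabla\widehat{\mathcal R}(\theta_t)\big).$$
The excess risk of the model is $J(\theta)=\mathbb E(Y-b\cdot H)^2-\min_{F\in\mathcal F}\mathbb E(Y-F)^2$.

**Theorem 6.1 (Training from Any Initialization).** Assume the setting above, Assumption 2.1, (4) and $\mathbb EY^4\le1$. There is $\eta_0>0$, independent of $Y$, such that for every $\eta\in(0,\eta_0]$, every $\theta_0\in\Theta$ and all $t\ge2$:

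**(i)** With $C_0$ from Theorem 5.2, and $C$ depending only on the model and $\eta$,
$$\mathbb E\,J(\theta_t)\le C_0\,\mathrm{OPT}+C\Big(\frac{\log t}t+\frac1{\sqrt n}\Big).$$

**(ii)** If $Y$ is identifiable with $\alpha_\star\in K_R$, then for a constant $C$ that also depends on $Y$,
$$\mathbb E\big[J(\theta_t)+|\alpha_t-\alpha_\star|^2\big]\le C\big(e^{-t/C}+1/n\big).$$
If the true orders are distinct, the same bound holds for the squared error of the learned orders, suitably matched.

The proof is in Appendix D. For example, take Burgers' operator, normalized as above, with $s>2$, $k=3$, $N=2$ and $R$ large enough. Training recovers the orders $\{0,1,2\}$ from any starting point in $\Theta$.

Input noise moves the limit. For one family of noise spectra, the sub-physical effect proposed in [1] holds exactly, for all orders at once.

**Corollary 6.2 (Sub-Physical Limits).** In the setting of Theorem 6.1, suppose the observed tail is $u_{\rm hi}=v+\zeta$, where signal and noise are independent, centered, stationary Gaussian fields, jointly independent of $\omega$. Suppose $v$ carries the fraction $|\xi|^{-\delta}$ of the power at frequency $\xi$, with $\delta>0$. Let $Y$ be a function of $\omega$ and of the features of $v$ at $k$ distinct real orders $m_j<s+\delta/2$, all of which would appear if $v$ were observed. Then $Y$ is identifiable with orders
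$$\beta_j^\star=m_j-\delta .$$
If this system lies in $K_R$, training recovers it at the rate of Theorem 6.1(ii).

The proofs of our three theorems use the input only through Gaussianity, independence from $\omega$, and (1). They therefore apply to sequence models as well.

**Corollary 6.3 (State-Space Layers).** Let $(G_i)_{i\le0}$ be independent standard Gaussians, and let $h_i=Ah_{i-1}+eG_i$ be a stable, controllable recurrence of dimension $k$ in its stationary regime. Parametrize it by the reflection coefficients of $p(z)=\det(I-zA)$, and use the whitened state $h_0$ as the feature vector. Theorems 3.1, 5.2 and 6.1 hold with this model in place of Assumption 2.1, and with poles in place of orders.

*Proof.* Put $X_1(z^i)=G_{-i}$, which satisfies (1). The coordinates of $h_0$ have profiles $(I-zA)^{-1}e$, and these span $U_p$ by controllability. ∎

## 7 Discussion

In this model, the obstacle to learning the orders of a representable operator is the restriction to real orders. Nonlinearity adds no traps. Training reflection coefficients removes the obstacle without adding order parameters or features.

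The scope has four limits.

- The tail is Gaussian, with an exact power law on $\mathbb R^d$. Any known positive tail density can be converted to this form by a fixed multiplier, and Theorems 5.2 and 6.1(i) then apply to the converted features. Differential operators need not remain realizable.
- The trained backbone is pointwise in the features and linear in its weights. Deep backbones trained end to end are not covered.
- The constants come from compactness and may be very large. The bound $C_0\,\mathrm{OPT}$ is informative when some $k$ orders fit the target well.
- We report no experiments.

## Appendix A: Proof of Theorem 3.1

### A.1 Notation and Standard Facts

For a polynomial $g$ of degree at most $k$, put $g^*(z)=z^kg(1/z)$. Thus $p^*=\prod_j(z-a_j)$ is monic of degree $k$ and coprime to $p$. The function $B=p^*/p$ is a Blaschke product of degree $k$.

Let $T_h$ denote multiplication on $H^2$ by a bounded analytic $h$ with real coefficients, and let $P$ be the orthogonal projection onto $U_p$. The standard description of finite-dimensional model spaces gives
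$$U_p=H^2\ominus BH^2,\qquad I-P=T_BT_B^*. \tag{5}$$

Operators on $H^2$ act on $\mathfrak H=H^2\otimes\mathbb R^q$ channel by channel. The Wiener chaos decomposition [17, Chapter 4] identifies $\mathcal F$ isometrically with $\bigoplus_{r\le N}\mathcal C\otimes\mathfrak H^{\odot r}$, where $\odot$ is the symmetric tensor power. The projection onto $\mathcal F_\alpha$ becomes $\Pi=\bigoplus_r I\otimes P^{\otimes r}$. We suppress the identity on $\mathcal C$ from now on. Then
$$\mathcal E=\|(I-\Pi)f\|^2=\|f\|^2-\langle f,\Pi f\rangle. \tag{6}$$

Fix $\alpha_\star$, mark its objects with $\star$, and put $V=U_{p_\star}$. We have $T_h^*|_V=0$ exactly when $hH^2\perp V$. By (5),
$$T_h^*|_V=0\iff h\in B_\star H^2\iff P_\star h=0. \tag{7}$$
If $h$ is rational with no poles in the closed disc, these conditions say that $p_\star^*$ divides its numerator.

For $w\in V$ put $W=T_w^*|_V$. By (7), $w\mapsto\|W\|_{\rm op}$ is a norm on $V$. Let $\Omega$ be its open unit ball. We reserve $\|w\|$ for the $H^2$ norm. Define
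$$w(\alpha)=P_\star B .$$
Then $w(\alpha_\star)=0$ and $\|w\|\le1$. By (7), $W=T_B^*|_V$, so (5) gives
$$\|(I-P)v\|=\|Wv\|\quad(v\in V),\qquad M:=P_\star P|_V=I-W^*W. \tag{8}$$

### A.2 The Map $w$ Is a Diffeomorphism onto $\Omega$

**Its image lies in $\Omega$.** Otherwise (8) gives a nonzero $v\in V$ with $Pv=0$. Then $v\in BH^2$ has $k$ zeros in the disc, counted with multiplicity. This is impossible, because its numerator has degree below $k$. In particular, $M\succ0$.

**It is a local diffeomorphism.** A tangent vector at $p$ is a polynomial $\dot p$ of degree at most $k$ with $\dot p(0)=0$. Along it,
$$\dot B=A/p^2,\qquad A=\dot p^*p-\dot p\,p^*. \tag{9}$$
The polynomial $A$ lies in the $k$-dimensional space
$$\mathcal P^-=\{A\in\mathbb R[z]:\ \deg A\le2k,\ z^{2k}A(1/z)=-A(z)\}.$$
If $A=0$, then $p^*$ divides $\dot p^*$, whose degree is below $k$, so $\dot p=0$. Thus $\dot p\mapsto A$ is a bijection onto $\mathcal P^-$.

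Suppose $\dot w=0$. By (7), $A=p_\star^*g$ with $\deg g\le k$. Reversing coefficients gives $-A=p_\star g^*$. By coprimality $p_\star^*$ divides $g^*$, so $A$ is a constant multiple of $p_\star p_\star^*$. Reversal fixes this product and negates $A$. Hence $A=0$ and $\dot p=0$.

**It is proper.** Take a sequence of parameters leaving every compact set. Pass to a subsequence along which all the $a_j$ converge. At least one limit lies on the unit circle. By conjugation symmetry,
$$B=\prod_j\frac{z-a_j}{1-\bar a_jz},$$
and each factor whose zero approaches the circle tends to a unimodular constant, locally uniformly in the disc. So $B$ converges weakly in $H^2$ to a Blaschke product $B_\infty$ with real coefficients and degree below $k$. Therefore $w\to P_\star B_\infty$.

The space $B_\infty H^2$ has codimension below $k$, so it contains a unit vector $v\in V$. For this vector $\|T_{B_\infty}^*v\|=1$. The limit of $w$ thus lies outside $\Omega$.

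A proper local diffeomorphism between connected manifolds is a covering map. Since $\Omega$ is convex, $w$ is a diffeomorphism onto $\Omega$.

### A.3 The Loss Along Rays

Realizability means $f_r\in\mathcal C\otimes(V\otimes\mathbb R^q)^{\odot r}$ for all $r$. By (6) and (8),
$$\mathcal E=\sum_{r\ge1}\big\langle f_r,(I-M^{\otimes r})f_r\big\rangle. \tag{10}$$
The derivative of the $r$th term is at most $r\|\dot M\|\|f_r\|^2$ in absolute value. So $\mathcal E$ is $C^1$ and can be differentiated termwise.

Fix $w\in\Omega$. Expand $f_r$ in an orthonormal eigenbasis of $W^*W$, with eigenvalues $\sigma_i\in[0,1)$ and coefficients $f_{i_1\dots i_r}\in\mathcal C$. Then
$$\mathcal E(\rho w)=\sum_{r\ge1}\ \sum_{i_1,\dots,i_r}\|f_{i_1\dots i_r}\|^2\Big(1-\prod_{j=1}^r(1-\rho^2\sigma_{i_j})\Big).$$
Each summand either vanishes identically or has positive derivative at $\rho=1$. This proves (i).

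Let $Q(w)=\sum_{r\ge1}\|(W\otimes I\otimes\dots\otimes I)f_r\|^2$, a quadratic form in $w$. The expansion shows $\mathcal E\ge Q$. By symmetry of the $f_r$, it also shows that $Q(w)=0$ implies $\mathcal E(w)=0$. The zero set of $\mathcal E$ is therefore $\Omega\cap\ker Q$. Hence identifiability is equivalent to $Q\succ0$, which gives $\mathcal E\ge c\|w\|^2$.

Finally, suppose the true orders are real and distinct. The functions $(1-a_j^\star z)^{-1}$ form a basis of $V$, and they are eigenvectors of $W$ with eigenvalues $w(a_j^\star)=B(a_j^\star)$. By symmetry, order $j$ appears exactly when some $f_r$ has a nonzero component along the $j$th basis vector in its first slot. So $Q(w)=0$ exactly when $w(a_j^\star)=0$ for every order that appears. These $k$ evaluations are coordinates on $V$, which completes (ii). ∎

## Appendix B: Proof of Proposition 4.1

The label is linear in $u$, with profile proportional to $-e^{-2y}+\frac53(\frac59)^ke^{-4y}$. Put $\lambda_j=4-\beta_j$. By (2), $T_B^*$ multiplies $e^{-\mu y}$ by $\prod_j\frac{\mu-\lambda_j}{\mu+\lambda_j}$. At $\lambda=(1,\dots,1)$ the two resulting coefficients are in the ratio $-3:5$. Near that point, $\mathcal E$ is therefore a fixed positive multiple of
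$$\big\|-3e^{x_1}e^{-2y}+5e^{x_2}e^{-4y}\big\|^2=\tfrac94e^{2x_1}-5e^{x_1+x_2}+\tfrac{25}8e^{2x_2},$$
where $x_1,x_2$ are the changes in the logarithms of the two products.

Write $\lambda_j=1+\epsilon_j$, $S_1=\sum_j\epsilon_j$ and $S_2=\sum_j\epsilon_j^2$. Up to $O(|\epsilon|^3)$,
$$x_1=-\tfrac43S_1-\tfrac49S_2,\qquad x_2=-\tfrac8{15}S_1-\tfrac8{225}S_2 .$$
Substitution gives
$$\tfrac38+\tfrac{16}{15}S_1^2+\tfrac8{45}S_2+O(|\epsilon|^3),$$
which has a nondegenerate local minimum of positive value at $\epsilon=0$. ∎

## Appendix C: Proof of Lemma 5.1

Sections A.1 and A.2 did not use realizability, so they apply here. Integrals are over the unit circle, with normalized measure.

### C.1 The Field

Let $\tilde p$ be the polynomial that (3) assigns to $-\alpha$, and put $c=e^{-\Psi(\alpha)}$. Step $j$ of (3) multiplies $\tilde pp^*+\tilde p^*p$ by $z(1-\alpha_j^2)$, where reversal is taken at the current degree. This gives the classical identity
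$$\tilde p\,p^*+\tilde p^*p=2cz^k. \tag{11}$$
Set $h=\tilde p/p$. On the circle $p^*=z^k\bar p$, so (11) and $h(0)=1$ give
$$\nu:=\operatorname{Re}h=\frac c{|p|^2}>0,\qquad\int\nu=1,\qquad\Psi=\log\int|p|^{-2}. \tag{12}$$

Define $Z$ as the unique tangent vector along which
$$\dot w=-P_\star(hB)=-P_\star(hw).$$
The two expressions agree because $B-w\in B_\star H^2$. From now on, dots denote derivatives along $Z$.

The inverse Jacobian of $w$ and $\|h\|_\infty$ are continuous in $(\alpha,\alpha_\star)$, hence bounded on $K_{R'}\times K_{R'}$. This proves (a).

By (7), $\dot W=T_{\dot B}^*|_V=-T_h^*W$. For $v\in V$, (8) then gives
$$\langle v,\dot Mv\rangle=2\int\nu\,|Wv|^2,\qquad\text{so}\qquad \dot M\succeq2(\min\nu)\,W^*W. \tag{13}$$

### C.2 The Field Points Inward

Put $A_p=\frac12(\tilde p^*p-\tilde pp^*)\in\mathcal P^-$. By (11), $A_p=cz^k-\tilde pp^*$, and in particular $A_{p_\star}\equiv c_\star z^k$ modulo $p_\star^*$. Therefore
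$$A=A_p-\frac c{c_\star}A_{p_\star}$$
lies in $\mathcal P^-$ and is congruent to $-\tilde pp^*$ modulo $p_\star^*$. Since $hB=\tilde pp^*/p^2$, (7) shows that this $A$ is the numerator (9) of $Z$.

On the circle,
$$z^{-k}A=-2i|p|^2\operatorname{Im}(\dot p/p),\qquad z^{-k}A_p=-i|p|^2\operatorname{Im}h .$$
Hence
$$2\operatorname{Im}(\dot p/p)=\operatorname{Im}h-\nu g,\qquad g:=c_\star^{-1}\operatorname{Im}(\tilde p_\star\overline{p_\star}).$$
The function $2\dot p/p-(h-1)$ is analytic near the closed disc, vanishes at $0$, and has imaginary part $-\nu g$. Its real part is therefore $\mathcal H(\nu g)$, where $\mathcal H$ is the conjugate-function operator, with principal-value kernel $\cot\frac{\vartheta-\vartheta'}2$. Differentiating (12) gives
$$\dot\Psi=-\int2\nu\operatorname{Re}(\dot p/p)=1-\int\nu^2-\int\nu\,\mathcal H(\nu g). \tag{14}$$

**The last term is bounded uniformly in $\alpha$.** The kernel is antisymmetric, so
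$$\int\nu\,\mathcal H(\nu g)=\frac12\iint\nu(\vartheta)\nu(\vartheta')\big(g(\vartheta')-g(\vartheta)\big)\cot\frac{\vartheta-\vartheta'}2 .$$
Since $|t\cot(t/2)|\le2$ for $|t|\le\pi$, this is at most $\|g'\|_\infty$ in absolute value. Now $g$ is a trigonometric polynomial of degree at most $k$, and $|p_\star|,|\tilde p_\star|\le2^k$ on the circle. Bernstein's inequality gives $\|g'\|_\infty\le k4^ke^R$.

**The middle term grows with $\Psi$.** Integral means of analytic functions increase with the radius, so for $|a|<1$,
$$\int|1-az|^{-1/2}\le\int|1-z|^{-1/2}\le2.$$
Put $\gamma=1/(4k)$. Hölder's inequality over the $k$ factors of $p$ gives $\int\nu^\gamma\le2c^\gamma$. A second application, together with $\int\nu^2\ge1$, gives
$$1=\Big(\int\nu\Big)^{2-\gamma}\le\int\nu^\gamma\,\Big(\int\nu^2\Big)^{1-\gamma}\le2c^\gamma\int\nu^2 .$$

Inserting both estimates in (14),
$$\dot\Psi\le1+k4^ke^R-\tfrac12e^{\Psi/(4k)}.$$
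Since $e^{3k}\ge3k4^k$, we have $\dot\Psi\le-1$ whenever $\Psi\ge4k(R+3k)$. By (4), this includes the region $\Psi\ge R'-1$.

The field $Z$ is bounded and $\Psi$ is smooth near $K_{R'}$. So for small $\tau$, in that region $\Psi(\alpha+\tau Z)\le\Psi(\alpha)-\tau+C\tau^2$. In the rest of $K_{R'}$, $\Psi(\alpha+\tau Z)\le R'-1+C\tau$. This proves (b).

### C.3 The Field Decreases the Loss

By compactness there are $\nu_0,\mu\in(0,1]$ and $L<\infty$, depending only on $k$ and $R'$, such that
$$\nu\ge\nu_0,\qquad M\succeq\mu I,\qquad\|\dot B\|_\infty+\|h\|_\infty\le L .$$
Write $f=f^\star+e$ with $f^\star=\Pi_\star f$. Then $\|e\|^2=\mathcal E(\alpha_\star)$. Put $\rho=\|(I-\Pi)f^\star\|$.

On tensors of order $r$, let $Q_j$ be $I-P$ acting in slot $j$. These projections commute, so
$$Q_j\preceq I-P^{\otimes r}\preceq\sum_{i=1}^rQ_i. \tag{15}$$
The derivative of $P^{\otimes r}$ is a sum of $r$ terms, each with $\dot P$ in one slot and $P$ in the others. We bound the three parts of $\langle f,\dot\Pi f\rangle$.

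**Main term.** Compression to $V$ replaces $P$ by $M$ and $\dot P$ by $\dot M$. By (8), (13) and (15),
$$\langle f^\star,\dot\Pi f^\star\rangle\ge\kappa_0\sum_r\sum_{j\le r}\|Q_jf_r^\star\|^2\ge\kappa_0\rho^2,\qquad\kappa_0=2\nu_0\mu^{N-1}.$$

**Cross term.** Differentiate (5), and use $T_{\dot B}^*v=-T_h^*T_B^*v$ for $v\in V$ together with $T_B^*=T_B^*(I-P)$. This gives
$$\dot Pv=(T_BT_h^*-T_{\dot B})\,T_B^*\,(I-P)v\qquad(v\in V).$$
The operator in front of $I-P$ has norm at most $L$. So the $j$th term of the derivative of $P^{\otimes r}$, applied to $f_r^\star$, has norm at most $L\|Q_jf_r^\star\|$. By (15), $\|\dot\Pi f^\star\|\le NL\rho$.

**Remainder.** By (5), $\|\dot P\|\le2L$. Hence $\|\dot\Pi\|\le2NL$.

Combining these bounds with (6),
$$-\dot{\mathcal E}\ge\kappa_0\rho^2-2NL\rho\|e\|-2NL\|e\|^2\ge\frac{\kappa_0}2\rho^2-\Big(\frac{2N^2L^2}{\kappa_0}+2NL\Big)\|e\|^2 .$$
Since $\mathcal E(\alpha)\le2\rho^2+2\|e\|^2$, this proves (c) with $\kappa=\kappa_0/4$. ∎

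**The case $N=\infty$ of Theorem 5.2.** Part (b) does not involve $N$. By (10), $-\dot{\mathcal E}$ is a linear function of $\dot M$ that is nonnegative on positive semidefinite operators. The radial direction $-w$ changes $M$ at rate $2W^*W$. So (13) gives $-\dot{\mathcal E}\ge\nu_0\langle w,\nabla_w\mathcal E\rangle$. By Theorem 3.1 this is positive wherever $\mathcal E>0$, and no such point is stationary. ∎

## Appendix D: Proofs for Section 6

### D.1 Proof of Theorem 6.1

The entries of $H$ are an orthonormal basis of $\mathcal F_\alpha$. With $b_*(\alpha)=\mathbb E[YH(\omega,X_\alpha)]$,
$$J(\alpha,b)=\mathcal E(\alpha)+|b-b_*(\alpha)|^2,\qquad|b_*|\le1,\qquad J\le5\ \text{on }\Theta .$$
The map $\alpha\mapsto H$ is smooth into $L^2$, and $\mathbb EY^2\le1$. So the first two derivatives of $b_*$, $\mathcal E$ and $J$ are bounded on $\Theta$, independently of $Y$. Let $\Lambda$ be a Lipschitz constant for $\nabla J$ obtained in this way, and put $\eta_0=1/(2\Lambda)$.

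**Sampling error.** Let $\varepsilon=\sup_\Theta|\nabla\widehat{\mathcal R}-\nabla J|$. Each feature is a series in independent standard Gaussians. Its coefficients and their $\alpha$-derivatives decay geometrically, locally uniformly in $\alpha$. So the features are almost surely smooth in $\alpha$, with Gaussian derivatives.

Choose a box containing $\Theta$ that is relatively compact in the parameter domain. By the moment assumptions, each partial derivative of $\nabla\widehat{\mathcal R}-\nabla J$ is an average of $n$ independent centered variables whose variance is bounded on the box. Sobolev embedding bounds $\varepsilon^2$ by a constant times the sum of the squared $L^2$ norms of finitely many such derivatives. Taking expectations,
$$\mathbb E\,\varepsilon^2\le C/n. \tag{16}$$

**One step.** Let $\hat g=\nabla\widehat{\mathcal R}(\theta_t)$. The point $\theta_{t+1}$ minimizes
$$\Phi(\theta)=J(\theta_t)+\langle\hat g,\theta-\theta_t\rangle+\frac{|\theta-\theta_t|^2}{2\eta}$$
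over $\Theta$. Use smoothness of $J$, the bound $\Lambda/2\le1/(4\eta)$, and $\varepsilon|\theta-\theta_t|\le\eta\varepsilon^2+|\theta-\theta_t|^2/(4\eta)$. For all $\theta\in\Theta$ they give
$$J(\theta)-\eta\varepsilon^2\le\Phi(\theta)\le J(\theta)+\frac{|\theta-\theta_t|^2}\eta+\eta\varepsilon^2 .$$
Hence, for every $\theta'\in\Theta$,
$$J(\theta_{t+1})\le J(\theta')+\frac{|\theta'-\theta_t|^2}\eta+2\eta\varepsilon^2. \tag{17}$$

**A comparison point.** Let $\alpha_\star$ attain OPT, let $0<\tau\le\tau_0$, and write $d_t=b_t-b_*(\alpha_t)$. Put $\alpha'=\alpha_t+\tau Z(\alpha_t)$, which is feasible by Lemma 5.1(b). Let $b'$ be the projection of $b_*(\alpha')+(1-\tau)d_t$ onto the unit ball. Projection does not increase distances to points of the ball, so
$$|b'-b_*(\alpha')|\le(1-\tau)|d_t|,\qquad|b'-b_t|\le C\tau|Z(\alpha_t)|+\tau|d_t| .$$
Write $J_t=J(\theta_t)$. Taylor's theorem for $\mathcal E$, Lemma 5.1(c) and (17) give
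$$J_{t+1}\le(1-\kappa\tau)J_t+C_1\tau\,\mathrm{OPT}+C\tau^2\big(|Z(\alpha_t)|^2+|d_t|^2\big)+2\eta\varepsilon^2. \tag{18}$$

**Part (i).** The bracket in (18) is bounded. Iterating with a fixed $\tau$,
$$J_t\le5e^{-\kappa\tau t}+C_0\,\mathrm{OPT}+C\tau+C\varepsilon^2/\tau .$$
The parameter $\tau$ occurs only in the analysis, so it may depend on the sample and on $t$. Taking $\tau=\varepsilon+\log t/(\kappa t)$ gives
$$J_t\le C_0\,\mathrm{OPT}+C\Big(\varepsilon+\frac{\log t}t\Big).$$
If this $\tau$ exceeds $\tau_0$, the same bound follows from $J_t\le5$. Now apply (16).

**Part (ii).** Here $\mathrm{OPT}=0$. Lemma 5.1(a) and Theorem 3.1(ii) give $|Z|^2\le C\mathcal E$, so the bracket in (18) is at most $CJ_t$. A small fixed $\tau$ yields
$$J_{t+1}\le(1-\kappa\tau/2)J_t+2\eta\varepsilon^2,$$
and therefore $J_t\le C(e^{-t/C}+\varepsilon^2)$.

The diffeomorphism $w$ is bi-Lipschitz on $K_{R'}$, so $|\alpha_t-\alpha_\star|^2\le C\|w(\alpha_t)\|^2\le CJ_t$. If the true orders are distinct, the orders depend smoothly on $\alpha$ near $\alpha_\star$, and they are bounded on $K_{R'}$. Their matched error is thus at most $C|\alpha_t-\alpha_\star|$. Apply (16) again. ∎

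### D.2 Proof of Corollary 6.2

The cross-spectrum of $v$ and $u_{\rm hi}$ is $|\xi|^{-2s-d-\delta}$. The computation behind (1) gives
$$\mathbb E\big[\chi_\ell|D|^{m_j}v(x)\,X_{\ell'}(\phi)\big]=\delta_{\ell\ell'}\int_0^\infty e^{-(s-m_j+\delta)y}\phi(y)\,dy .$$
So the orthogonal projection onto the span of the observed features sends the signal feature of order $m_j$ to the observed feature of order $m_j-\delta$, in the same channel. Both families are linearly independent.

On each Wiener chaos this projection acts slot by slot. Hence $f$ has the same coefficient tensors, relative to the orders $m_j-\delta$, as its noise-free counterpart has relative to the orders $m_j$. The label is therefore realizable at the orders $m_j-\delta$, and all of them appear. Theorem 3.1(ii) gives identifiability, and Theorem 6.1(ii) gives the rate. ∎
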